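# Calibration Can Require More Dimensions Than Indirect Elicitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on the dimension of consistent convex surrogates are commonly derived from indirect elicitation (IE), a necessary condition that involves only exact minimizers. Recent work exhibits surrogates that satisfy IE without being calibrated. In those examples, however, the target admits another surrogate of no larger dimension that is calibrated. We give the first targets for which no such replacement exists. We construct a six-label target that is indirectly elicited in dimension 2, while every calibrated convex surrogate needs dimension 3. We then amplify the gap: for every $N$, some target has convex elicitation complexity $2N$ and convex consistency dimension between $5N/2$ and $3N$. The lower bound assumes neither smoothness nor the existence of minimizers. Thus IE does not determine the dimension needed for consistency, even up to lower-order terms.

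## 1 Introduction

A discrete prediction task is usually learned by minimizing a convex *surrogate* over $\mathbb R^d$ and decoding the result with a link function. This procedure is statistically consistent exactly when the surrogate and link are *calibrated* [Bartlett et al., 2006; Tewari and Bartlett, 2007]. Since $d$ is the number of real-valued functions to be learned, one wants the smallest $d$ that permits calibration. This is the *convex consistency dimension* $\mathrm{cons}_{\rm cvx}$, also called the convex calibration dimension [Ramaswamy and Agarwal, 2016].

*Indirect elicitation* (IE) asks only that exact minimizers be decoded correctly. The smallest $d$ that permits IE is the *convex elicitation complexity* $\mathrm{elic}_{\rm cvx}$. Finocchiaro et al. [2021] proved $\mathrm{elic}_{\rm cvx}\le\mathrm{cons}_{\rm cvx}$ for minimizable surrogates and recovered the standard lower bound from it. They proposed IE as a substitute for calibration that loses almost nothing. To our knowledge, it has remained open whether it loses anything. *If a target is indirectly elicited in dimension $d$, does it have a calibrated surrogate of dimension $d$?* We show that the answer is no.

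**Theoretical Contributions.** We construct a target with $\mathrm{elic}_{\rm cvx}=2$ and $\mathrm{cons}_{\rm cvx}=3$ (Theorems 1 and 2). No separation is possible in a smaller dimension. We then show that the ratio can be at least $5/4$ in arbitrarily large dimension (Theorem 3).

Our starting point is an idea of Khurana et al. [2025]: calibration constrains the limits of minimizers taken from neighboring target cells. They use it to show that a cusp can destroy calibration, and that *strong IE* is necessary for strongly convex, differentiable surrogates. We apply it to arbitrary convex surrogates, where it forces the expected loss to have flat pieces. We then design a target for which these pieces must rotate, and show that convexity keeps them parallel.

**Significance for Design.** One might hope to design a surrogate using IE and repair its calibration afterwards. Our results show that any general repair must sometimes increase the dimension by a constant fraction. They also show that IE alone cannot yield tight lower bounds for all targets (§4).

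**Related Work.** Agarwal and Agarwal [2015] connected elicitation to calibration, and Frongillo and Kash [2021] developed elicitation complexity for general properties. The main lower-bound tools are the feasible subspace dimension [Ramaswamy and Agarwal, 2016], recently applied to the $F_1$ loss by Zhang [2026], and its generalization to $d$-flats [Finocchiaro et al., 2021]. Both bound $\mathrm{elic}_{\rm cvx}$, so neither can separate the two dimensions.

IE yields calibration for polyhedral surrogates [Finocchiaro et al., 2024]. The one-dimensional case is well understood [Finocchiaro et al., 2020; Khurana et al., 2025; Finocchiaro et al., 2026]. The closest work is that of Khurana et al. [2025], whose two counterexamples separate IE from calibration for a fixed *surrogate*. We separate them for a fixed *target*.

## 2 Background and Preliminaries

### 2.1 Losses and Links

Consider $n$ labels and a finite report set $\mathcal R$. A **target** is a map $\ell:\mathcal R\to\mathbb R^n$. A $d$-dimensional **surrogate** is a map $L:U\to\mathbb R^n$ on a nonempty convex set $U\subseteq\mathbb R^d$, with components that are convex and bounded below. A **link** is any map $\psi:U\to\mathcal R$.

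We allow unnormalized distributions $p\in\mathbb R^n_+$, and write $p>0$ if all coordinates are positive.

| Symbol | Description |
|---|---|
| $\gamma(p)=\arg\min_r\langle p,\ell(r)\rangle$ | Optimal target reports |
| $\Gamma(p)=\arg\min_u\langle p,L(u)\rangle$ | Optimal surrogate reports |
| $H(p)=\inf_u\langle p,L(u)\rangle$ | Surrogate Bayes risk, with superdifferential $\partial H$ |
| $\rho(u,p)=\langle p,L(u)\rangle-H(p)$ | Surrogate regret |

### 2.2 Calibration, Indirect Elicitation and Dimension

**Definition 1 (Calibration, IE).** The pair $(L,\psi)$ is *calibrated at $p$* if $\inf\{\rho(u,p):\psi(u)\notin\gamma(p)\}>0$. It is *calibrated* if this holds for all $p$. It *indirectly elicits* $\ell$ if $\Gamma(p)\neq\emptyset$ and $\psi(\Gamma(p))\subseteq\gamma(p)$ for all $p$.

**Definition 2 (Dimensions).** $\mathrm{cons}_{\rm cvx}(\ell)$ is the least dimension of a calibrated pair. $\mathrm{elic}_{\rm cvx}(\ell)$ is the least dimension of a pair that indirectly elicits $\ell$.

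Some authors require $U=\mathbb R^d$ and attained minima in both definitions. Our upper bounds meet these requirements, so the results hold under either convention.

Our targets may have redundant reports. Deleting them changes neither dimension, because the level set of a redundant report lies in that of a remaining one.

## 3 A Counterexample and the Main Results

### 3.1 A cusp along a line achieves IE in two dimensions

Let $\alpha:\mathbb R\to[1,4]$ equal $1$ on $(-\infty,0]$, $2$ on $[1,2]$, $3$ on $[3,4]$ and $4$ on $[5,\infty)$. Interpolate linearly in between, and put $\beta=5-\alpha$. For a compact interval $I$, define

$$
c^I(s)=\begin{cases}(s-\min I)\,\big(\beta(s)/\alpha(s),\,1\big)&s<\min I,\\ (0,0)&s\in I,\\ (s-\max I)\,\big(1,\,\alpha(s)/\beta(s)\big)&s>\max I.\end{cases}
$$

There are six labels. Each has a pair of slopes $g_y(s)\in\mathbb R^2$ and a number $v_y$.

| $y$ | $A$ | $B$ | $C$ | $P$ | $M$ | $K$ |
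|---|---|---|---|---|---|---|
| $g_y$ | $(-1/\alpha,0)$ | $(0,1/\beta)$ | $c^{[2,3]}$ | $(1,-1)$ | $(-1,1)$ | $(0,0)$ |
| $v_y$ | $-1$ | $-1$ | $0$ | $5$ | $-5$ | $0$ |

All slopes are continuous and nondecreasing, and

$$
\alpha(s)g_{y,1}(s)-\beta(s)g_{y,2}(s)=v_y\quad\text{for all }s.\tag{1}
$$

The pair $c^{[0,5]}$ has the same properties, with $0$ on the right of (1). For $u\in\mathbb R^2$, define the convex functions

$$
L^\ast(u)_y=\sum_{i=1}^2\int_0^{u_i}g_{y,i}(s)\,ds+\mathbf 1[y=K]\,|u_1-u_2|,\qquad \Omega(u)=\sum_{i=1}^2\int_0^{u_i}c_i^{[0,5]}(s)\,ds .
$$

The target will ask which coordinates of a minimizer exceed certain thresholds, and on which side of the cusp $u_1=u_2$ it lies. For $x\in\{0,1\}^2$ and $\delta\in\{-1,0,1\}$, let

$$
\ell_s(x)_y=\langle g_y(s),x\rangle+\mathbf 1[y=K]\,|x_1-x_2|,\qquad \ell_\circ(\delta)_y=\delta v_y+5\cdot\mathbf 1[y=K]\,|\delta| .
$$

**Example 1 (The targets $\ell^N$).** Fix $N\ge1$, and let $S=\{2,3\}\cup\{1/i,\ 5-1/i:1\le i\le N+2\}$. The *base target* has reports $r=(\delta,(x^s)_{s\in S})$ and loss

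$$
\bar\ell(r)=\ell_\circ(\delta)+\sum_{s\in S}\ell_s(x^s).
$$

The target $\ell^N$ consists of $N$ copies of $\bar\ell$. Its $6N$ labels are pairs $(j,y)$, and

$$
\ell^N(r^1,\dots,r^N)_{(j,y)}=\bar\ell(r^j)_y .
$$

A distribution has blocks $p^1,\dots,p^N\in\mathbb R^6_+$. A report is optimal exactly when each of its components is optimal for its own loss and block.

**Theorem 1.** *$\mathrm{elic}_{\rm cvx}(\ell^N)=2N$. The upper bound is attained on $\mathbb R^{2N}$ by*

$$
L^N(u^1,\dots,u^N)_{(j,y)}=L^\ast(u^j)_y+\sum_{i=1}^N\Omega(u^i),
$$

*each of whose components has a nonempty compact set of minimizers.*

*Proof sketch:* In each copy, link $u$ to $x_i^s=\mathbf 1[u_i>s]$ and $\delta=\operatorname{sign}(u_1-u_2)$. The threshold reports are correct by the level-set decomposition familiar from total variation minimization [Hochbaum, 2001; Chambolle and Darbon, 2009]. The report $\delta$ is correct by (1). The full proof is in Appendix B. ∎

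### 3.2 The cusp cannot be repaired in two dimensions

The report $\delta=0$ is used only on the cusp, as abstention is in Example 1 of Khurana et al. [2025]. Their cusp can be smoothed away, but ours cannot.

**Theorem 2.** *$\mathrm{cons}_{\rm cvx}(\ell^1)=3$.*

*Proof sketch:* Suppose a two-dimensional surrogate is calibrated. Consider a segment of distributions $q(t)$, $2\le t\le3$, on which all three values of $\delta$ tie. The set $\Gamma(q(t))$ contains minimizers from both boundaries of the cell $\delta=0$. Calibration keeps these apart, so $\Gamma(q(t))$ contains a segment whose length is bounded below.

Convexity forces these segments to be parallel. The threshold reports, however, determine the subgradients at $t=2$ and $t=3$ up to one common change of coordinates. The segments must therefore turn from direction $(2,-3)$ to direction $(3,-2)$, a contradiction. Formally, this is the case $N=1$ of Theorem 3. ∎

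A target indirectly elicited in dimension one is orderable [Finocchiaro et al., 2020], and every orderable target has a calibrated one-dimensional surrogate [Khurana et al., 2025, Theorem 4]. Dimension two is therefore the first in which a gap can occur.

### 3.3 The gap grows linearly with the dimension

Theorem 2 leaves open the possibility that one extra coordinate repairs all $N$ copies at once. Our main result rules this out.

**Theorem 3.** *For every $N\ge1$,*

$$
\mathrm{elic}_{\rm cvx}(\ell^N)=2N\qquad\text{and}\qquad\lceil 5N/2\rceil\le\mathrm{cons}_{\rm cvx}(\ell^N)\le3N .
$$

*Proof sketch:* If the expected losses of the copies can be minimized simultaneously, the argument for Theorem 2 can be iterated and each copy costs three dimensions (Appendix C).

A general surrogate may couple the copies. We measure coupling through the faces of the Bayes risk, and select a smallest set $J$ of copies with maximal coupling. These copies account for at least $5|J|/2$ dimensions. Once those dimensions are fixed, maximality forces the other copies to decouple. Appendix D gives the full proof, and §4.2 gives the upper bound. ∎

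## 4 Applications

### 4.1 Limits of arguments based on IE

**Corollary 1.** *Any quantity that lower-bounds $\mathrm{elic}_{\rm cvx}$ is at most $\frac45\mathrm{cons}_{\rm cvx}$ on each $\ell^N$. If IE in dimension $d$ always implies calibration in dimension $F(d)$, then $F(d)\ge5d/4$ for every even $d\ge2$.*

This is immediate from Theorem 3. The first statement covers the feasible subspace and $d$-flat bounds, as well as any refinement that uses only IE.

### 4.2 Design of a calibrated surrogate

Giving the cusp its own coordinate restores calibration. List $S$ as $s_1<\dots<s_\sigma$. For each copy, take $(u,w)\in[0,\sigma]^2\times[-1,1]$ and define

$$
\tilde L(u,w)=\int_0^\sigma\ell_{s_{\lceil\tau\rceil}}\big(\mathbf 1[u_1>\tau],\mathbf 1[u_2>\tau]\big)\,d\tau+\ell_\circ(w),
$$

where $\ell_\circ$ is extended by its formula. This loss is convex, because the slopes are nondecreasing and the terms $|x_1-x_2|$ integrate to $|u_1-u_2|$.

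By Theorem 1's link, optimal threshold reports can be chosen nonincreasing in $s$. A single integer point $u$ then realizes all of them. The surrogate regret is therefore the integral of the threshold regrets plus the linearly interpolated regret of $\delta$.

Link to the most frequent $x$ on each unit interval, and to an integer nearest to $w$. The target regret is then at most four times the surrogate regret. Using one such block per copy gives a calibrated surrogate of dimension $3N$.

To obtain the domain $\mathbb R^{3N}$, take Lipschitz convex extensions of the components and add a large multiple of the distance to the box. Projecting onto the box then never increases any component, so we may project before linking.

## 5 Discussion and Future Directions

IE and calibration define different notions of dimension, and the two can differ by a constant factor. Tight lower bounds for consistency must therefore sometimes use the behavior of a surrogate near its minimizers.

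**The size of the gap.** For $N\ge2$ we have not determined $\mathrm{cons}_{\rm cvx}(\ell^N)$ exactly. We also do not know whether $\mathrm{cons}_{\rm cvx}/\mathrm{elic}_{\rm cvx}$ is bounded over all discrete targets.

**Differentiable surrogates.** The surrogate $L^\ast$ has one nondifferentiable component. It would be interesting to know whether a gap can occur for a target that a differentiable surrogate indirectly elicits in the optimal dimension.

## Appendix A: Ties, Subgradients and Regular Surrogates

Lemma 1 and facts (B1)–(B4) are versions of the arguments of Ramaswamy and Agarwal [2016] and Finocchiaro et al. [2021].

**Lemma 1.** *Let $H$ be affine on a segment with $p$ in its relative interior. Suppose $(L,\psi)$ is calibrated at every point of the segment, or satisfies IE. Then $\gamma(p)\subseteq\gamma(p')$ for every $p'$ on the segment.*

*Proof.* For small $\epsilon>0$, the point $p_\epsilon=p+\epsilon(p-p')$ is in the relative interior of the segment. Each $\rho(u,\cdot)$ is affine and nonnegative on the segment, so a minimizing sequence for $p_\epsilon$ is also one for $p'$. Applying the link gives $\gamma(p_\epsilon)\cap\gamma(p')\ne\emptyset$. Under IE, use a constant sequence.

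For small $\epsilon$, the set $\gamma(p_\epsilon)$ consists of the reports in $\gamma(p)$ with the *largest* loss under $p'$. One of these is optimal for $p'$, so all of $\gamma(p)$ is. ∎

Let $p>0$ and $u\in\Gamma(p)$. An $n\times d$ matrix $G$ is *balanced at $p$* if $G^\top p=0$ and each row $G_y$ is a subgradient of $L(\cdot)_y$ at $u$. Losses are taken to be $+\infty$ outside $U$.

- **(B1)** A balanced matrix exists, by the subdifferential sum rule [R, Theorem 23.8].
- **(B2)** For $u'\in\Gamma(p)$, we have $L(u')-L(u)=G(u'-u)$, since the difference of the two sides is nonnegative and orthogonal to $p$. Hence the rows of $G$ are subgradients at every point of $\Gamma(p)$.
- **(B3)** If $p'\ge0$ and $G^\top p'=0$, then $\Gamma(p)\subseteq\Gamma(p')$. In particular, $H$ is linear on the set of such $p'$.
- **(B4)** Under IE, or calibration near $p$, the column space of $G$ contains $\ell(r)-\ell(r')$ for all $r,r'\in\gamma(p)$. Indeed, (B3) and Lemma 1 make this vector orthogonal to $\ker G^\top$.

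Call $L$ *regular* if its components are nonnegative and lower semicontinuous on $U$, and their sum has compact sublevel sets. Then $L(U)+\mathbb R^n_+$ is closed and convex, so

$$
\Gamma(p)\neq\emptyset\quad\text{and}\quad\partial H(p)=L(\Gamma(p))\qquad\text{for }p>0.\tag{2}
$$

**Lemma 2.** *If $\ell$ has a calibrated surrogate of dimension $d$, it has a regular one of dimension at most $d$.*

*Proof.* Shift $L$ to be nonnegative. Suppose every value of a surrogate $L'$ is a limit of values of $L$, and every value of $L$ is coordinatewise at least some value of $L'$. Then the Bayes risks agree. Choose each approximating sequence so that $\psi$ is constant on it, and use that constant as the link for $L'$. This link is calibrated.

We use two replacements of this kind. The first replaces each component by its closure, on the set where all the closures are finite. The new values are limits along segments from a common relative interior point of $U$ [R, Theorem 7.5]. The sublevel sets of the sum are now closed.

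If one of them is unbounded, it contains a ray in some direction $w$. Every component is bounded on this ray, so it is nonincreasing in direction $w$ everywhere [R, Theorem 8.6]. The second replacement is $\lim_{t\to\infty}L(u+tw)$, a surrogate on the image of $U$ in $\mathbb R^d/\mathbb Rw$. It lowers the dimension, so alternating the two replacements terminates in a regular surrogate. ∎

## Appendix B: Structure of the Target

For $q\in\mathbb R^6_+$, write $g(s)=\sum_yq_yg_y(s)$ and $\kappa=q_K$. Whenever $|\eta|\le\kappa$,

$$
\langle q,\ell_s(x)\rangle\ge(g_1(s)+\eta)x_1+(g_2(s)-\eta)x_2,\tag{3}
$$

with equality if $\eta(x_1-x_2)=\kappa|x_1-x_2|$.

For $1\le i\le N+2$, let $D_i$ be the cone of vectors $q$ for which $(1,1)$ is optimal for $\ell_{1/i}$ and $(0,0)$ is optimal for $\ell_{5-1/i}$. Explicitly,

$$
\begin{aligned}
&g_1+g_2\le0,\quad g_1\le\kappa,\quad g_2\le\kappa&&\text{at }s=1/i,\\
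&g_1+g_2\ge0,\quad g_1\ge-\kappa,\quad g_2\ge-\kappa&&\text{at }s=5-1/i.
\end{aligned}\tag{4}
$$

Monotonicity gives $D_i\subseteq D_{i+1}$. If $q>0$, then $g_1$ and $g_2$ are strictly increasing on $[0,1]$ and on $[4,5]$. Hence positive vectors in $D_i$ are interior to $D_{i+1}$.

Define the open convex cone

$$
Q=\{q\in\operatorname{int}D_2:\ q>0,\ \ q_B>40q_C,\ \ q_K<q_M<q_P+q_K\}.
$$

**Lemma 3.** *Every $q\in Q$ is a sum $\tau^1+\tau^2+\tau^3$ of nonnegative vectors with the following property. If $m\in\mathbb R^3_+$ and $m_1\tau^1+m_2\tau^2+m_3\tau^3\in D_{N+2}$, then $m=0$ or $m>0$.*

*Proof.* With $e_y$ the unit vectors, take

$$
\tau^1=q_Ae_A+q_K(e_K+e_M),\qquad \tau^2=q_Be_B+q_Ce_C,\qquad \tau^3=q_Pe_P+(q_M-q_K)e_M .
$$

Put $\theta=q_P+q_K-q_M>0$. The combination has $\kappa=m_1q_K$ and

$$
g_1=m_3\theta-\kappa-m_1q_A/\alpha+m_2q_Cg_{C,1},\qquad g_2=-m_3\theta+\kappa+m_2(q_B/\beta+q_Cg_{C,2}).
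$$

At the lower threshold in (4), we have $g_{C,1}\ge-8$, $g_{C,2}\ge-2$ and $1/\beta\ge1/4$.

- If $m_1=0$, then $0\ge g_1+g_2\ge m_2(q_B/4-10q_C)$ there, so $m_2=0$.
- If $m_3=0$, then $0\ge g_2-\kappa\ge m_2(q_B/4-2q_C)$ there, so $m_2=0$.
- If $m_2=0$, the upper threshold gives $-m_1q_A/\alpha\ge0$, so $m_1=0$. The lower threshold then gives $m_3\theta\le0$, so $m_3=0$. ∎

We need two families of vectors in $Q$.

**Corner vectors.** For $X=(s_1,s_2)$ in the table below, let $\hat G_X$ be the $6\times2$ matrix with rows $(g_{y,1}(s_1),g_{y,2}(s_2))$ for $y\ne K$, and row $(1,-1)$ for $K$. Rows $P,M,K$ do not depend on $X$. The others are as follows.

| $X$ | $(2,2)$ | $(2,1)$ | $(3,1)$ | $(4,2)$ | $(4,3)$ | $(3,3)$ |
|---|---|---|---|---|---|---|
| $A$ | $(-\frac12,0)$ | $(-\frac12,0)$ | $(-\frac13,0)$ | $(-\frac13,0)$ | $(-\frac13,0)$ | $(-\frac13,0)$ |
| $B$ | $(0,\frac13)$ | $(0,\frac13)$ | $(0,\frac13)$ | $(0,\frac13)$ | $(0,\frac12)$ | $(0,\frac12)$ |
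| $C$ | $(0,0)$ | $(0,-1)$ | $(0,-1)$ | $(1,0)$ | $(1,0)$ | $(0,0)$ |

Suppose $q\ge0$ and $\hat G_X^\top q=0$, that is, $g_1(s_1)=-\kappa$ and $g_2(s_2)=\kappa$. Then $q\in D_1$. Since $s_1\ge s_2$, inequality (3) with $\eta=\kappa$ shows that $(0,0)$ and $(1,0)$ are both optimal for $\ell_{s_1}$. It also shows that $(1,0)$ and $(1,1)$ are both optimal for $\ell_{s_2}$. Thus

$$
\text{both columns of }\hat G_X\text{ are differences of optimal target loss vectors at }q.\tag{5}
$$

Such a vector $q_X$ exists in $Q$. Take $q_K=1$, $q_P=q_M=2$ and $q_C=1/100$, and solve for $q_A$ and $q_B$. Both are at least $2$.

**Cusp vectors.** Let

$$
a=5e_A+e_P,\qquad b=5e_B+e_P+\tfrac1{10}e_C,\qquad q(t)=ta+(5-t)b,
$$

$$
\nu^+=e_K+2e_M+e_P,\qquad\nu^-=e_K+2e_M+3e_P .
$$

For $q=q(t)+\kappa\nu^\pm$ with $0<t<5$ and $\kappa>0$, direct calculation gives $\langle q,v\rangle=\mp5\kappa$ and

$$
g(s)=\Big(\frac{5(s-t)}s\mp\kappa,\ \frac{5(s-t)}{5-s}\pm\kappa\Big)\qquad\text{for }s\in[2,3].
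$$

Together with (3) and (4), this yields three facts.

- **(C1)** If $t\in[2,3]$, then $q\in Q$.
- **(C2)** The optimal values of $\delta$ are $\{0,1\}$ for the sign $+$, and $\{0,-1\}$ for the sign $-$.
- **(C3)** For $s\in\{2,3\}$, the unique optimal report for $\ell_s$ is $(1,1)$ if $t>s$, and $(0,0)$ if $t<s$.

Write $q^\pm(t)=q(t)+\nu^\pm$. For $s\in\{2,3\}$, the matrix $\hat G_{(s,s)}^\top$ annihilates both $q(s)$ and $\nu^+$. For these two corners we choose $q_{(s,s)}=q^+(s)$.

**Proof of Theorem 1.** Each component of $L^\ast$ is bounded below by an affine function, and $\Omega$ grows quadratically. Hence all minimizer sets of $L^N$ are nonempty and compact.

For a normalized $p$, the expected loss separates over the copies. Consider one copy, with block $q$ and minimizer $u\in\mathbb R^2$. Let $\bar g=g+c^{[0,5]}$, which equals $g$ on $S$. Optimality gives $\eta\in[-\kappa,\kappa]$ such that

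$$
\bar g_1(u_1)=-\eta,\qquad\bar g_2(u_2)=\eta,\qquad\eta(u_1-u_2)=\kappa|u_1-u_2| .
$$

By monotonicity, $x_i=\mathbf 1[u_i>s]$ minimizes the right side of (3). It also attains equality in (3), so it is optimal for $\ell_s$.

By (1), $\langle q,v\rangle=\alpha(u_2)\bar g_1(u_2)-\beta(u_2)\eta$. This is at most $-5\kappa$ if $u_1>u_2$, at least $5\kappa$ if $u_1<u_2$, and equal to $-5\eta$ if $u_1=u_2$. In each case, $\delta=\operatorname{sign}(u_1-u_2)$ is optimal. This proves IE.

For the lower bound, take any surrogate satisfying IE, and let every block of $p$ equal some $q_X$. By (5) and (B4), a balanced matrix at $p$ has rank at least $2N$. ∎

## Appendix C: Split Surrogates Need Three Dimensions per Copy

**Definition 3 (Split).** Consider a regular surrogate $L=(L^1,\dots,L^k):U\to\mathbb R^{6k}$ with a link for $k$ copies of $\bar\ell$. It is *$k$-split* if, for every $(q^1,\dots,q^k)\in Q^k$, it is calibrated at that vector and some $u\in U$ minimizes all the functions $\langle q^j,L^j(\cdot)\rangle$ simultaneously.

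**Proposition 1.** *A $k$-split surrogate has $\dim U\ge3k$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Identify the affine hull of $U$ with $\mathbb R^d$, and suppose $d\le3k-1$.

Let $H^j$ and $\Gamma^j$ refer to $L^j$ alone. On the open set $Q^k$ we have $H=\sum_jH^j$, and a minimizer of the sum minimizes each term. Fix $q^0\in Q^{k-1}$. Applying Lemma 1 to vectors $(q^0,q)$ shows that Lemma 1 and (B4) hold for $L^k$ within $Q$. All balanced matrices below are $6\times d$ matrices for $L^k$.

**Step 1: Balanced matrices have rank at most two.** For $q\in Q$ and $z\in\partial H^k(q)$, define the convex set

$$
F(z)=\{u\in U:L^k(u)\le z\}.
$$

Since $q>0$ and $\langle q,z\rangle=H^k(q)$, we have $L^k=z$ on $F(z)$ and $F(z)\subseteq\Gamma^k(q)$.

Call a convex, relatively closed set $V\subseteq F(z)$ *rich* if it meets $\bigcap_{j<k}\Gamma^j(q^j)$ for every $(q^j)_{j<k}\in Q^{k-1}$. For $k=1$, this means that $V$ is nonempty. On a rich set, the regret of the first $k-1$ copies equals the regret of $L$ at $(q^1,\dots,q^{k-1},q)$. These copies therefore form a $(k-1)$-split surrogate on $V$, and so $\dim V\ge3k-3$.

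The set $F(z)$ is itself rich. Indeed, $\partial H=\prod_j\partial H^j$ on $Q^k$, and by (2) every element of this product is the loss vector of a minimizer. By (B2), a balanced matrix at $q$ annihilates all differences of points of $F(z)$. Its rank is thus at most $d-(3k-3)\le2$.

**Step 2: All corners share one coordinate system.** By Step 1, (5) and (B4), every balanced matrix at $q_X$ has the form $\hat G_XT$, where $T$ is a $2\times d$ matrix of rank two. Choose one, $G_X=\hat G_XT_X$, for each corner. We claim that all the $T_X$ coincide.

Let $X,X'$ be adjacent in the table. Their matrices $\hat G_X,\hat G_{X'}$ differ in a single row $y_0$. Name them so that rows $y_0$ and $K$ of $\hat G_{X'}$ are independent. Let $Y$ consist of the other four labels. The rows in $Y$ have rank two, and they have a vanishing combination with positive coefficients $\pi$. Along the table, these combinations are

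$$
2A+3B+2P+M,\qquad 3B+C+P+M,\qquad 3A+3B+2P+M,
$$

$$
3A+C+P+M,\qquad 3A+2B+2P+M .
$$

By (B3), minimizers for $q_X$ and for $q_{X'}$ both minimize $\langle\pi,L^k\rangle$. By (B2) applied to the labels in $Y$, the rows $(G_X)_y$, $y\in Y$, are also subgradients at minimizers for $q_{X'}$.

For each $y\in Y$, add

$$
\epsilon\,\frac{\pi_y}{(q_{X'})_y}\,\big((G_X)_y-(G_{X'})_y\big)
$$

to row $y$ of $G_{X'}$. For small $\epsilon>0$, the result is still balanced at $q_{X'}$, so it equals $\hat G_{X'}T'$ for some $T'$. Rows $y_0$ and $K$ are unchanged, which forces $T'=T_{X'}$. Hence $G_X$ and $G_{X'}$ agree on $Y$, and $T_X=T_{X'}$. Denote the common matrix by $T$.

**Step 3: Both boundaries of the cell $\delta=0$ lead to one minimizer set.** Let $s\in(2,3)$, and let $G$ be balanced at $q^\pm(s)$. We claim that

$$
G^\top q(s)=G^\top\nu^\pm=0.\tag{6}
$$

By (C2) and (B4), the column space of $G$ contains the nonzero vector $\ell_\circ(\pm1)$. This vector is orthogonal to every $q(t)+\kappa\nu^\pm$. By Step 1, the affine map $(t,\kappa)\mapsto G^\top(q(t)+\kappa\nu^\pm)$ therefore has rank at most one. It vanishes on a line through $(s,1)$.

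Suppose $t$ is not constant on this line. Follow the line in a direction in which $\kappa$ does not decrease, until $t$ has just left $[2,3]$. By (C1) and openness, we remain in $Q$. By (B3) and Lemma 1, all reports optimal at $q^\pm(s)$ remain optimal, contradicting (C3). So the line is $t=s$, which proves (6).

Put $W_s=\Gamma^k(q(s))$. By (6) and (B3),

$$
\Gamma^k(q^+(s))\cup\Gamma^k(q^-(s))\subseteq W_s\qquad\text{for }s\in(2,3).\tag{7}
$$

For $s\in[2,3]$, fix a balanced matrix $G_s$ at $q^+(s)$, using the matrices of Step 2 at the endpoints. Then (6) holds for every $G_s$, with the sign $+$. Define $n_s=G_s^\top a$. Since $T$ has rank two, the vectors

$$
n_2=-T^\top(\tfrac32,1)^\top\quad\text{and}\quad n_3=-T^\top(\tfrac23,1)^\top\quad\text{are linearly independent.}\tag{8}
$$

**Step 4: Calibration forces flat pieces.** We claim that there is $\lambda>0$ such that every $W_s$, $s\in(2,3)$, contains a $(3k-2)$-dimensional ball of radius $\lambda$. The first part of the argument adapts the proof of Khurana et al. [2025, Theorem 3].

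Let $\Delta(s)$ be the infimum of $\rho(u,(q^0,q^-(s)))$ over those $u$ whose link has $\delta=1$ in copy $k$. It is a difference of finite concave functions on $(0,5)$, so it is continuous. By calibration and (C2), $\Delta\ge\Delta_0>0$ on $[2,3]$.

For small $\epsilon>0$, the vector $q^+(s)+\epsilon e_A$ lies in $Q$ and has $\delta=1$ as its unique optimal value. A minimizer $u_\epsilon$ for $(q^0,q^+(s)+\epsilon e_A)$ therefore links to $\delta=1$. It has no regret on the first $k-1$ copies. Let $z_s^+\in\partial H^k(q^+(s))$ be a limit point of $L^k(u_\epsilon)$ as $\epsilon\to0$, and choose any $z_s^-\in\partial H^k(q^-(s))$. Then

$$
\langle q^-(s),z_s^+-z_s^-\rangle\ge\Delta_0.\tag{9}
$$

Suppose the claim fails, and choose $s_i\in(2,3)$ so that $W_{s_i}$ contains no such ball of radius $1/i$. Pass to a subsequence with $s_i\to s$ and $z_{s_i}^\pm\to z^\pm\in\partial H^k(q^\pm(s))$. By (9), $z^+\ne z^-$.

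Every sequence of convex subsets of $\mathbb R^d$ has a subsequence converging in the Painlevé–Kuratowski sense to a closed convex set, possibly empty [Rockafellar and Wets, 1998, Proposition 4.15 and Theorem 4.18]. We may thus assume that the sets $F(z_{s_i}^\pm)$ converge. Let $V^\pm$ be their limits, intersected with $U$.

Lower semicontinuity gives $V^\pm\subseteq F(z^\pm)$. For fixed $(q^j)_{j<k}$, the points witnessing richness of $F(z_{s_i}^\pm)$ have bounded loss vectors. By regularity they have a limit point in $U$, which again minimizes each of the first $k-1$ expected losses. So $V^+$ and $V^-$ are rich, and both have dimension at least $3k-3$.

Their affine hulls differ. Otherwise each component of $L^k$ would have a local, hence global, minimum on each of $V^+$ and $V^-$ within the common hull, giving $z^+=z^-$.

Therefore $V^+\cup V^-$ contains $3k-1$ affinely independent points. By (7), these are limits of points in the convex sets $W_{s_i}$. For large $i$, the resulting simplices contain balls of a fixed positive radius. This contradiction proves the claim.

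**Step 5: The vectors $n_s$ stay away from zero.** Fix $t_1<2$ with $q^+(t_1)\in Q$, and let $t_2=5/2$. For $t\in[t_1,3]$, choose $u_t\in\Gamma(q^0,q^+(t))$. By regularity, these points lie in a bounded set.

By (C3), no report is optimal at both $q^+(t_1)$ and $q^+(t_2)$. Calibration at the two corresponding vectors gives $\Delta_1>0$ with the following property. For every $s\in[2,3]$, some $t\in\{t_1,t_2\}$ satisfies

$$
\Delta_1\le\langle q^+(t),L^k(u_s)-L^k(u_t)\rangle\le\langle G_s^\top q^+(t),u_s-u_t\rangle=\frac{5(t-s)}{5-s}\langle n_s,u_s-u_t\rangle .
$$

The equality uses (6). Hence $\|n_s\|\ge\lambda'$ on $[2,3]$, for some $\lambda'>0$.

**Step 6: Flat pieces cannot rotate.** The function $\omega(t)=H^k(q(t))$ is finite and concave on $(0,5)$. Let $t\in(2,3)$ be a point where it is differentiable. For $u\in W_t$, the affine function $s\mapsto\langle q(s),L^k(u)\rangle$ is the tangent to $\omega$ at $t$. Since $q(5)=5a$, it follows that $\langle a,L^k\rangle$ is constant on $W_t$.

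For $s\in[2,3]$ and $u\in W_t$, let

$$
E(u)=L^k(u)-L^k(u_s)-G_s(u-u_s)\ge0 .
$$

By (6), (B3) and concavity,

$$
\langle q(s),E(u)\rangle=\omega(t)+(s-t)\omega'(t)-\omega(s)\le|t-s|\,|\omega'_+(s)-\omega'_+(t)|=:e(s,t),
$$

where $\omega'_+$ is the right derivative. Since $q(s)\ge2a$, we get $0\le\langle a,E(u)\rangle\le e(s,t)/2$. Hence $\langle n_s,\cdot\rangle$ varies by at most $e(s,t)/2$ on $W_t$.

Taking $s=t$ shows that the ball from Step 4 is orthogonal to $n_t$. Its dimension is $3k-2\ge d-1$, so its direction space is exactly $n_t^\perp$. Let $\vartheta(s,t)\in[0,\pi/2]$ be the angle between the lines spanned by $n_s$ and $n_t$. The variation of $\langle n_s,\cdot\rangle$ on the ball is $2\lambda\|n_s\|\sin\vartheta(s,t)$. Therefore

$$
\vartheta(s,t)\le\frac\pi2\sin\vartheta(s,t)\le\frac{\pi\,e(s,t)}{8\lambda\lambda'} .
$$

Partition $[2,3]$ with mesh at most $\epsilon<1$, using differentiability points of $\omega$ as the interior nodes. The triangle inequality for angles and the monotonicity of $\omega'_+$ give

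$$
\vartheta(2,3)\le\frac{\pi\epsilon}{8\lambda\lambda'}\big(\omega'_+(2)-\omega'_+(3)\big).
$$

Letting $\epsilon\to0$ shows that $n_2$ and $n_3$ are parallel. This contradicts (8). ∎

## Appendix D: Splitting an Arbitrary Calibrated Surrogate

Let $(L,\psi)$ be calibrated for $\ell^N$ in dimension $d$. By Lemma 2, we may assume that $L$ is regular.

Choose $J\subseteq\{1,\dots,N\}$, and for each $j\in J$ choose a triple $(\tau^{j,1},\tau^{j,2},\tau^{j,3})$ from Lemma 3. For $m\in\mathbb R_+^{3|J|}$, let $p(m)$ have block $\sum_{l=1}^3m_{j,l}\tau^{j,l}$ for $j\in J$, and zero blocks elsewhere. The function $h(m)=H(p(m))$ is concave and positively homogeneous. It is continuous on the closed orthant, being upper semicontinuous and concave on a polyhedron [R, Theorem 10.2].

Let $\Phi(m)$ be the projection of the smallest face of the hypograph of $h$ that contains $(m,h(m))$. It is a closed convex cone with $m$ in its relative interior, and $h$ is linear on it. For $m'\in\Phi(m)$, the cone $\Phi(m')$ is the smallest face of $\Phi(m)$ containing $m'$. Every minimizer for $p(m)$ is also a minimizer for $p(m')$.

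A *configuration of depth $i$* consists of $J$, the triples, and a vector $m>0$ such that all blocks of $p(m)$ lie in $D_i$. Its *excess* is $|J|-\dim\Phi(m)$. We allow $J=\emptyset$, with excess zero.

By Lemma 1, the blocks of $p(m')$ lie in $D_i$ for every $m'\in\Phi(m)$. Lemma 3 then gives the following fact.

> **(∗)** Every block of $m'\in\Phi(m)$ is zero or strictly positive. Deleting the zero blocks gives a configuration of the same depth, whose cone is $\Phi(m')$.

Let $x_i$ be the largest excess at depth $i$. These integers satisfy $0\le x_2\le\dots\le x_{N+2}\le N-1$. Hence $x_i=x_{i+1}$ for some $2\le i\le N+1$. Fix a configuration $(J,m)$ of depth $i$ and excess $x_i$, with $|J|$ as small as possible. Put $f=\dim\Phi(m)$.

**Lemma 4.** *$f\le|J|/2$.*

*Proof.* Assume $J\ne\emptyset$. Let $m'$ be on the relative boundary of $\Phi(m)$, with $z$ zero blocks. By (∗), it gives a configuration of depth $i$ and excess at least $(|J|-z)-(f-1)=x_i+1-z$. Maximality of the excess excludes $z=0$, and minimality of $|J|$ excludes $z=1$. So $z\ge2$.

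In particular, the relative boundary of $\Phi(m)$ misses the open orthant. Hence $\Phi(m)$ is the intersection of its span with the closed orthant. It is therefore a pointed polyhedral cone, with at least $f$ facets.

Choose a relative interior point of each facet. Each has at least two zero blocks. No block vanishes at two of these points, since their midpoint is in the relative interior of $\Phi(m)$ and so is positive. Thus $|J|\ge2f$. ∎

Let $\Lambda$ be a linear complement of $\operatorname{span}\Phi(m)$, so that $\dim\Lambda=3|J|-f$. Let $\Sigma$ be a closed ball about $m$ in $m+\Lambda$. Choose it small enough that all its points are configurations of depth $i+1$.

The point $(m,h(m))$ is extreme in the hypograph of $h|_\Sigma$. By Straszewicz's theorem, extreme points of a closed convex set are limits of exposed points [R, Theorem 18.6]. Hence there are $m_0\in\operatorname{relint}\Sigma$ and an affine function $\varphi$ such that $\varphi\ge h$ on $\Sigma$, with equality only at $m_0$. Define

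$$
Z=\{u\in U:\langle p(m'),L(u)\rangle\le\varphi(m')\text{ for all }m'\in\Sigma\}.
$$

This set is convex and relatively closed. For $u\in Z$, the inequality is tight at the relative interior point $m_0$. Therefore

$$
\langle p(m'),L(u)\rangle=\varphi(m')\qquad\text{for all }u\in Z,\ m'\in\Sigma.\tag{10}
$$

**Lemma 5.** *If $k=N-|J|\ge1$, the copies outside $J$ form a $k$-split surrogate on $Z$.*

*Proof.* By (10), the losses of the copies in $J$ are bounded on $Z$. The other copies therefore inherit regularity. Nonemptiness of $Z$ is shown below.

Fix $q^j\in Q$ for each $j\notin J$, and use their triples to add coordinates $\mu\in\mathbb R^{3k}_+$ to $p$, $h$ and $\Phi$. By continuity, there is $\epsilon>0$ such that, whenever $\|\mu\|_1\le\epsilon$, all maximizers of $h(\cdot,\mu)-\varphi$ on $\Sigma$ lie in $\operatorname{relint}\Sigma$.

Let $\mu^\ast$ have all coordinates equal to $\epsilon/(3k)$, and let $m^\ast$ be a corresponding maximizer. The vector $p^\ast=p(m^\ast,\mu^\ast)$ is positive, and its blocks outside $J$ are $\frac{\epsilon}{3k}q^j$. First-order optimality, the chain rule [R, Theorem 23.9] and (2) give $u^\ast\in\Gamma(p^\ast)$ such that

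$$
m'\mapsto\langle p(m',0),L(u^\ast)\rangle-\varphi(m')\quad\text{is constant on }\Sigma.\tag{11}
$$

Consider the compact convex set

$$
\Psi=\{(m',\mu)\in\Phi(m^\ast,\mu^\ast):\ m'\in\Sigma,\ \|\mu\|_1\le\epsilon\}.
$$

For $(m',\mu)\in\Psi$, the report $u^\ast$ is optimal for $p(m',\mu)$. By (11), $m'$ maximizes $h(\cdot,\mu)-\varphi$ on $\Sigma$. Hence $m'\in\operatorname{relint}\Sigma$.

Suppose $\mu$ has $r$ nonzero blocks. The point $(m^\ast,\mu^\ast)$ is a configuration of depth $i+1$, so by (∗) the point $(m',\mu)$ gives one too. Its excess is at most $x_{i+1}=|J|-f$, which means that

$$
\dim\Phi(m',\mu)\ge f+r .
$$

Restricting the first coordinate to $m+\Lambda$ imposes $f$ affine constraints. Thus $\Phi(m^\ast,\mu^\ast)\cap(\Sigma\times\mathbb R^{3k})$ contains an $r$-dimensional disc centered at $(m',\mu)$. This has two consequences.

First, take an extreme point of $\Psi$ that minimizes the linear function $\|\mu\|_1$. If it had $r\ge1$, the disc would contradict either its extremality or its minimality. So it has $\mu=0$, and hence $m'=m_0$. Thus $u^\ast$ is optimal for $p(m_0,0)$, the constant in (11) is zero, and $u^\ast\in Z$.

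Second, every extreme point of $\Psi$ has $r\le1$. Indeed, a disc of dimension at least two contains a segment through its center on which $\|\mu\|_1$ is constant.

Write $(m^\ast,\mu^\ast)$ as a convex combination of extreme points of $\Psi$. For each $j\notin J$, take the weighted average of those whose block $j$ is nonzero. This is a point of $\Psi$ whose distribution has a positive multiple of $q^j$ as its only nonzero block outside $J$. The report $u^\ast$ is optimal for this distribution. By (10), $u^\ast$ minimizes $\langle q^j,L^j\rangle$ on $Z$, and it does so for all $j\notin J$ simultaneously.

Finally, by (10), $\rho(\cdot,p^\ast)$ equals $\epsilon/(3k)$ times the regret of the restricted surrogate on $Z$. Calibration of $L$ at $p^\ast$ therefore gives calibration at $(q^j)_{j\notin J}$, using the corresponding components of $\psi$. ∎

**Proof of Theorem 3.** By Theorem 1 and §4.2, only the lower bound on $d$ remains.

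Let $k=N-|J|$. If $k\ge1$, choose $u_0\in Z$. If $k=0$, then $p(m_0)>0$, and we choose any $u_0\in\Gamma(p(m_0))$. In both cases, $u_0$ is optimal for $p(m_0)$.

Regard the $3|J|$ functions $\langle\tau^{j,l},L^j\rangle$, $j\in J$, as a surrogate. Let $G$ be a balanced matrix for it at $m_0$.

The map $G^\top$ is injective on $\Lambda$. Otherwise, by (B3), $h$ would be affine on a segment in $\Sigma$ centered at $m_0$. It would then equal $\varphi$ on that segment, contrary to the choice of $\varphi$. If $k=0$, this already gives $d\ge\dim\Lambda=3N-f$.

If $k\ge1$, then (B2) and (10) give $\langle G^\top\xi,u-u_0\rangle=0$ for all $\xi\in\Lambda$ and $u\in Z$. By Lemma 5 and Proposition 1,

$$
d\ge\dim\Lambda+\dim Z\ge(3|J|-f)+3k=3N-f .
$$

In either case, Lemma 4 gives $f\le N/2$. Hence $d\ge\lceil5N/2\rceil$. ∎
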